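# Fixed Plans versus Perfect Foresight in Project Scheduling with Independent Durations

Claude

*Autonomous unpublished manuscript*

**Summary:** In the two-stage scheduling model of Cleef and Gaul the time allotted to each activity is fixed in advance, and overruns are paid for at linear rates, say at most $q$ per unit of time. For independent durations we compare this model with a planner who knows all durations beforehand. Suppose that at most $a$ mutually parallel chains of the precedence order have more than $b$ activities each ($a,b\ge1$), and let $0<\varepsilon\le1$. If foresight achieves expected completion time $\lambda$ at expected shortening cost $C$, then some fixed plan has completion time at most $(1+\varepsilon)b\lambda$ and expected shortening cost at most $(1+\varepsilon)C+41\varepsilon^{-3}aq\lambda$. The bound involves neither the number of activities nor the distributions. The factor $b$ and the linear dependence on $a$ are best possible. For the same orders, dependence between durations raises the expected completion time by a factor of at most $a+b$, and this constant is exact.

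## 1. Introduction

A project is given here by a triple

$$(A,\,<,\,(Y_x,\ x\in A)),$$

where $A$ is a finite non-empty set of activities, $<$ is a strict order expressing precedence, and $Y_x\ge0$ is the random duration of $x$. For known durations, the cheapest way to meet a deadline is found by the flow method of Fulkerson (1961).

For random durations, stochastic programming offers two extreme points of view. In the distribution model all decisions are taken after the durations have been seen. This model is hard even to evaluate, see Hagstrom (1988). In the two-stage model of Cleef/Gaul (1982) all time allotments are fixed beforehand, and each activity compensates for its own overrun. They showed that this model can be solved by network flows. Every method of revising a schedule while the project runs, see e. g. Goh/Hall (2013), uses an amount of information between these extremes. It is therefore important to know for which projects the tractable model loses little.

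The difference between the two optimal values is the expected value of perfect information. General inequalities for it go back to Madansky (1960) and Avriel/Williams (1970), but they do not use the precedence order.

One special case has a literature of its own. If an overrun costs as much as an equal delay of the whole project, the two-stage value is the largest expected completion time compatible with the marginal distributions, see Meilijson/Nádas (1979) and Klein Haneveld (1986). For numerical comparisons with the independent case see Padmanabhan/Ahipasaoglu/Ramachandra/Natarajan (2021). The ratio of these two expectations is a correlation gap in the sense of Agrawal/Ding/Saberi/Ye (2012). Their bound $e/(e-1)$ requires submodularity, which the completion time lacks.

In an interval order a chain is a family of disjoint intervals. There, constant bounds follow from contention resolution, see Chekuri/Vondrák/Zenklusen (2014). The factor $2$, and factors near $1$ for large capacities, are known from the allocation of reusable resources, see Dickerson/Sankararaman/Srinivasan/Xu (2018) and Feng/Niazadeh/Saberi (2022). We know of no earlier result that decides for which orders bounds of this kind hold.

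The main result of this paper is that, for independent durations, a large family of long parallel chains is the only obstruction. Theorem 1 gives the cost bound stated in the summary, and Theorem 2 gives the bound $a+b$ on the effect of dependence. For every class of orders we determine the exact threshold for the factor by which a fixed plan must stretch the deadline (Theorem 3). It is always an integer or infinite. For every single order, when overrun rates do not exceed the price of time, we determine the worst-case value of foresight up to a logarithmic factor (Theorem 4). For durations that are new better than used in expectation, we determine the worst-case effect of dependence up to an absolute constant (Theorem 5).

Section 2 describes the model. Section 3 constructs time allotments from a monotone function on the order and proves Theorem 2. Section 4 proves Theorem 1, and section 5 contains the extremal examples. Apart from elementary probability, the proofs use only the minimax theorem and the path partition theorem of Gallai/Milgram (1960).

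## 2. Formulation of the Problem

The durations $Y_x\ge0$ are assumed to be independent with finite expectations. For $d\in\mathbb R_+^A$ the *completion time* is

$$T(d)=\max\Big\{\sum_{x\in S}d_x \;\Big|\; S\subset A \text{ is a chain}\Big\}. \tag{1}$$

The same notation is used in other finite orders. The time $t$ allotted to $x$ must be at least a crash time $l_x\ge0$. It causes the *shortening cost*

$$f_x(t)=\gamma_x\,(y_x-t)^+ + q_x\,(Y_x-t)^+, \tag{2}$$

where $\gamma_x,y_x\ge0$ and $0\le q_x\le q$ are constants, with $q>0$. No bound is imposed on $\gamma_x$.

This includes the costs of Cleef/Gaul (1982). In their notation the cost of $x$ is

$$b_x-o_xt+q_x^+(Y_x-t)^++q_x^-(t-Y_x)^+,\qquad t\le y_x,$$

where $y_x$ exceeds all realizations. Subtracting the value at $t=y_x$, which no decision can influence, gives (2) with $q_x=q_x^++q_x^-$ and $\gamma_x=o_x-q_x^-$. Their assumptions make both numbers non-negative. Deterministic activities have $q_x=0$, and dummy arcs are not counted as activities.

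A *rule* is any random vector $D\ge l$. It may depend on all durations, so it covers both perfect foresight and adaptive replanning. Its expected cost is

$$C(D)=\mathsf E\sum_{x\in A}f_x(D_x).$$

A *plan* is a constant rule $d$. The problem of Cleef and Gaul is to minimize $C(d)$ over all plans that meet a given bound on $T(d)$.

Two chains are *parallel* if they are disjoint and no element of one is comparable with an element of the other. For integers $a,b\ge1$, an order has *type* $(a,b)$ if it does not contain $a+1$ pairwise parallel chains of $b+1$ elements each.

The orders of type $(1,1)$ are the interval orders, see Fishburn (1970). Orders of type $(1,b)$ occur in on-line chain partitioning, see Bosek/Krawczyk/Szczypka (2010). An order of width at most $a$ has type $(a,1)$, and so does a parallel composition of $a$ interval orders of arbitrary widths. An order of height at most $b$ has type $(1,b)$. Series composition preserves a common type. Every order on $n$ elements has type $(\lfloor\sqrt n\rfloor,\lfloor\sqrt n\rfloor)$.

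**Theorem 1:** *Let $(A,<)$ have type $(a,b)$, let the durations be independent, and let $0<\varepsilon\le1$. For every rule $D$ with $\mathsf E\,T(D)\le\lambda$ there is a plan $d$ with*

$$T(d)\le(1+\varepsilon)\,b\,\lambda,\qquad C(d)\le(1+\varepsilon)\,C(D)+41\,\varepsilon^{-3}\,a\,q\,\lambda . \tag{3}$$

In particular, (3) holds for an optimal solution of the Cleef–Gaul problem with deadline $(1+\varepsilon)b\lambda$. The quantity $aq\lambda$ is the cost of $a$ overruns of length $\lambda$ at the highest rate. It does not grow with the number of activities that run concurrently.

## 3. Windows and the Completion Time

Let $B$ be a finite order of type $(a,b)$, and adjoin a least element $0$. Write ${\uparrow}z=\{y\in B\mid y>z\}$, so that ${\uparrow}0=B$. Let $\varphi\ge0$ be a non-increasing function on $B\cup\{0\}$. One may think of $\varphi(y)$ as the time still needed after $y$.

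Call $z$ an *anchor* of $y\in B$ if $z=0$, or if some chain of $b+1$ elements of $B$ has least element $z$ and greatest element $y$. Choose an anchor $z(y)$ with the smallest value of $\varphi$. The *window* of $y$ is

$$\sigma_y=\varphi(z(y))-\varphi(y)\ge0 .$$

**Lemma 1:**

(a) $T(\sigma)\le b\,\varphi(0)$.

(b) *Among any $a+1$ elements of $B$ there are two, $y\ne y'$, with $z(y)<y'$.*

Proof: (a) Let $y_1<\dots<y_k$ be a chain, and put $y_j=0$ for $j\le0$. Then $y_{j-b}$ is an anchor of $y_j$, so $\sigma_{y_j}\le\varphi(y_{j-b})-\varphi(y_j)$. The sum of these bounds telescopes to at most $b\varphi(0)$.

(b) The claim is clear if $z(y)=0$ for one of the elements. Otherwise take, for each element $y$, a chain of $b+1$ elements from $z(y)$ to $y$. Two of these chains are not parallel. Hence $z(y)\le y'$ for some $y\neq y'$. If equality holds, then $z(y')<y'=z(y)<y$, and we exchange the roles of $y$ and $y'$. ■

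The first application concerns projects without shortening. The proof removes one activity at a time, an idea familiar from the sampling lemma of Gärtner/Welzl (2001).

**Theorem 2:** *Let $(A,<)$ have type $(a,b)$, let the $Y_x$ be independent, and put $\mu=\mathsf E\,T(Y)$. There is a vector $d\in\mathbb R_+^A$ with*

$$T(d)\le b\mu,\qquad \sum_{x\in A}\mathsf E\,(Y_x-d_x)^+\le a\mu. \tag{4}$$

*Consequently, every random vector $Y'$ with the same marginal distributions as $Y$ satisfies*

$$\mathsf E\,(T(Y')-b\mu)^+\le a\mu,\qquad \mathsf E\,T(Y')\le(a+b)\,\mu .$$

Proof: Let $T_z$ be the largest $Y$-weight of a chain in ${\uparrow}z$, the empty chain having weight $0$. Apply Lemma 1 to $\varphi(z)=\mathsf E\,T_z$ and take $d=\sigma$. Part (a) gives $T(d)\le b\mu$.

Let $S_y$ be the largest weight of a chain in ${\uparrow}z(y)\setminus\{y\}$. Then $T_y\le S_y\le T_{z(y)}$, so $\mathsf E(S_y-T_y)\le d_y$. Moreover, $S_y-T_y$ is independent of $Y_y$. Jensen's inequality gives

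$$\mathsf E\,(Y_y-d_y)^+\le\mathsf E\,(Y_y+T_y-S_y)^+ .$$

The right side is the expected length of the possibly empty interval

$$I_y=[S_y,\;Y_y+T_y)\subset[0,T(Y)).$$

We claim that $I_y\cap I_{y'}=\varnothing$ whenever $y\ne y'$ and $z(y)<y'$. If $y'<y$, then $S_{y'}\ge T_{y'}\ge Y_y+T_y$. Otherwise $\{y'\}\cup{\uparrow}y'$ is contained in ${\uparrow}z(y)\setminus\{y\}$, and so $S_y\ge Y_{y'}+T_{y'}$. This proves the claim.

By Lemma 1 (b), no point lies in more than $a$ of the intervals. Their total length is thus at most $a\,T(Y)$, and (4) follows. The remaining assertions follow from

$$T(Y')\le T(d)+\sum_{x\in A}(Y'_x-d_x)^+. \tag{5}$$

■

## 4. Chain Searches and the Cost Bound

The preceding proof does not apply to a rule $D$, because its components are dependent. We therefore work with the dual of the Cleef–Gaul problem. We shall replace an optimal dual solution by a random family of chains that bounds the cost of every rule from below. These chains have to be found without using up too much of the available randomness.

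For $w\in\mathbb R_+^B$ define the *load*

$$s(w)=\max\Big\{\sum_{e\in B}w_et_e\;\Big|\;t\ge0,\ T(t)\le1\Big\}.$$

By homogeneity, $\sum_e w_et_e\le s(w)\,T(t)$ for all $t\ge0$.

Let each $e\in B$ be *active* with probability $p_e>0$, independently of the others. A *chain search* probes elements one after another, each at most once, and learns whether they are active. It may be adaptive and randomized, but the probed elements that turn out to be active must always form a chain. This is probing with commitment as in Gupta/Nagarajan (2013). The passage from weighted rewards to a guarantee for each element, used at the start of the next proof, follows Chekuri/Vondrák/Zenklusen (2014) and Lee/Singla (2018).

**Lemma 2:** *Let $B$ have type $(a,b)$ and let $0<\eta\le1$. There is a chain search that probes every element with probability at least $1/\Delta$, where*

$$\Delta=(1+2\eta)\,b\,s(p)+a+1+a/\eta . \tag{6}$$

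Proof: Give a reward $v_e\ge0$ for finding $e$ active. Whether $e$ is probed is independent of its own state. A search with probing probabilities $\pi_e$ therefore has expected reward $\sum_e p_ev_e\pi_e$. There are finitely many deterministic searches. By the minimax theorem it suffices to find, for each $v$, a search with expected reward $V$ such that

$$\sum_{e\in B}p_ev_e\le\Delta V. \tag{7}$$

*The search.* For upward closed sets $U\subset B$ define recursively $F(\varnothing)=0$ and

$$F(U)=\max_{e\text{ minimal in }U}\Big[F(U\setminus\{e\})+p_e\big(r_e-F(U\setminus\{e\})\big)^+\Big],\qquad r_e=v_e+F({\uparrow}e).$$

This is the expected reward of the following search. In state $U$, take a maximizing $e$ and probe it if $r_e>F(U\setminus\{e\})$. If it is probed and active, continue in ${\uparrow}e$. Otherwise continue in $U\setminus\{e\}$. The state always consists of unprobed elements above all active elements found so far, so this is a chain search. Put $V=F(B)$.

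Let $U'\subset U$ be upward closed. One can pass from $U$ to $U'$ by deleting one minimal element at a time. Each deletion can only decrease $F$. Summing the inequalities given by the recursion yields

$$F(U)-F(U')\ge\sum_{e\in U\setminus U'}p_e\,\big(r_e-F(U)\big)^+ . \tag{8}$$

In particular, $\varphi(z)=F({\uparrow}z)$ is non-increasing. Apply Lemma 1 to it and write $t_y=\varphi(z(y))\in[0,V]$. By part (a),

$$\sum_yp_y\sigma_y\le b\,s(p)\,V. \tag{9}$$

For the analysis, choose a random set $Q\subset B$ that contains each $x$ independently with probability $\eta p_x$. Put

$$\tau_y=\min\big(\{V\}\cup\{t_x\mid x\in Q,\ z(x)<y\}\big).$$

Since $v_y=\sigma_y+r_y-t_y$, we have

$$v_y\le\sigma_y+(\tau_y-t_y)^++(r_y-\tau_y)^+ . \tag{10}$$

*The second term of (10).* Fix $t\in[0,V)$. Call $y$ *exposed* if $t_y\le t$ and no $x\in Q\setminus\{y\}$ satisfies both $t_x\le t$ and $z(x)<y$. By Lemma 1 (b), at most $a$ members of $Q$ are exposed. Exposure of $y$ is independent of the event $y\in Q$. Hence

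$$\sum_y\eta\,p_y\,\mathsf P(y\text{ is exposed})\le a .$$

If $t_y\le t<\tau_y$, then $y$ is exposed. Integration over $t$ gives

$$\mathsf E\sum_yp_y(\tau_y-t_y)^+\le aV/\eta . \tag{11}$$

*The third term of (10).* We show that for every $Q$

$$\sum_yp_y(r_y-\tau_y)^+\le(a+1)V+2\sum_{x\in Q}\sigma_x . \tag{12}$$

The elements with $\tau_y=V$ contribute at most $V$, by (8) with $U=B$ and $U'=\varnothing$.

For the other elements, list $Q$ in order of non-increasing $t_x$. Draw an arc from $x$ to a later element $x'$ if $z(x)<x'$ or $z(x')<x$. By Lemma 1 (b), every independent set of this digraph has at most $a$ vertices. The theorem of Gallai/Milgram (1960) states that the vertices of such a digraph can be partitioned into at most $a$ directed paths.

For one of these paths $x_1,\dots,x_k$, put $U_i={\uparrow}z(x_i)$ and $U_{k+1}=\varnothing$. Then $F(U_i)=t_{x_i}$ for $i\le k$. For $i<k$ the upward closed set $U_i\cap U_{i+1}$ contains $x_i$ or $x_{i+1}$. Therefore

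$$F(U_i\cap U_{i+1})\ge\min\{\varphi(x_i),\varphi(x_{i+1})\}\ge t_{x_{i+1}}-\sigma_{x_i}-\sigma_{x_{i+1}} .$$

Applying (8) to each pair $U_i\supset U_i\cap U_{i+1}$ and summing, we obtain

$$\sum_{i=1}^k\ \sum_{y\in U_i\setminus U_{i+1}}p_y\,(r_y-t_{x_i})^+\le V+2\sum_{i=1}^k\sigma_{x_i}. \tag{13}$$

Now let $\tau_y<V$. On some path there is an index $i$ with $y\in U_i$ and $t_{x_i}=\tau_y$. Let $j\ge i$ be the first index with $y\notin U_{j+1}$. Then $y\in U_j\setminus U_{j+1}$ and $t_{x_j}\le\tau_y$. Thus $p_y(r_y-\tau_y)^+$ is bounded by a term belonging to $y$ on the left of (13). Summing (13) over the paths proves (12).

Finally, $\mathsf E\sum_{x\in Q}\sigma_x=\eta\sum_xp_x\sigma_x$. Multiply (10) by $p_y$, sum over $y$, and take expectations. With (9), (11) and (12) this gives (7). ■

Many searches can share the same supply of randomness, since each consumes only what it probes.

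**Lemma 3:** *Let $B$ have type $(a,b)$, let $w\in(0,1]^B$, and let $0<\varepsilon\le1$. There are an integer*

$$K\le(1+\varepsilon/3)\,b\,s(w)+27\,a\,\varepsilon^{-3}, \tag{14}$$

*independent non-negative integer random variables $N_e$ with $\mathsf E N_e=w_e$, and $K$ random chains in $B$, such that the number $n_e$ of these chains containing $e$ satisfies*

$$n_e\le N_e,\qquad \mathsf E\,n_e\ge(1-\varepsilon/3)\,w_e .$$

Proof: Put $M=\lceil9/(4\varepsilon^2)\rceil$. Take the search of Lemma 2 for $p=w/M$ and $\eta=\varepsilon/6$, and let $K=\lceil M\Delta\rceil$. Since $M\le13/(4\varepsilon^2)$ and $a+1+a/\eta\le8a/\varepsilon$, inequality (14) holds.

Let $\xi_{e,j}$, for $e\in B$ and $j\ge1$, be independent zero-one variables with means $p_e$. Put $N_e=\xi_{e,1}+\dots+\xi_{e,M}$. Run the search $K$ times in succession, with independent internal randomization. Answer the $j$-th probe of $e$, counted over all runs, by $\xi_{e,j}$. Every answer uses a fresh variable, so the runs are independent and identically distributed. The number $Z_e$ of runs that probe $e$ is thus binomial with mean at least $K/\Delta\ge M$.

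From the chain found in each run, keep only the elements whose answer had index $j\le M$. Then

$$n_e=\sum_{j=1}^M\xi_{e,j}\,\mathbf 1\{Z_e\ge j\}\le N_e .$$

The event $Z_e\ge j$ is decided without reading $\xi_{e,j}$. Hence $\mathsf E\,n_e=p_e\,\mathsf E\min\{Z_e,M\}$. The variable $Z_e$ stochastically dominates a binomial variable $Z$ with $K$ trials and mean exactly $M$, and

$$\mathsf E\,(M-Z)^+=\tfrac12\,\mathsf E\,|Z-M|\le\tfrac12\sqrt M\le\varepsilon M/3 .$$

The assertion follows. ■

The variables $N_e$ will serve as coefficients of artificial cost functions. The next lemma compares such functions with the true ones. A *hinge sum* is a function $h(t)=\sum_eu_e(v_e-t)^+$ on $t\ge0$, with finitely many terms and $u_e,v_e\ge0$. Its *rate* at $t$ is $m(t)=\sum_{e:\,v_e>t}u_e$.

**Lemma 4:** *Let $G$ be a convex, non-decreasing, piecewise linear function on $[0,\infty)$. Let $h,\tilde h$ be random hinge sums with rates $m,\tilde m$. Suppose that for each $t$*

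$$m(t)=m_0+X,\qquad \tilde m(t)=N'+N'',$$

*where $m_0$ is constant, $0\le X\le1$, and $N',N''$ are independent non-negative integer variables with $\mathsf EN'\le m_0$ and $\mathsf EN''\le\mathsf EX$. Then*

$$\mathsf E\min_{t\ge0}\,[G(t)+\tilde h(t)]\le\mathsf E\min_{t\ge0}\,[G(t)+h(t)].$$

Proof: We have $G(t)+h(t)=G(0)+\int_0^tG'+\int_t^\infty m$. Since $G'$ is non-decreasing and $m$ is non-increasing,

$$\min_{t\ge0}\,[G(t)+h(t)]=G(0)+\int_0^\infty\min\{G'(t),m(t)\}\,dt .$$

The same holds for $\tilde h$, so it suffices to compare the expected integrands.

Fix $t$ and put $\psi(u)=\min\{G'(t),m_0+u\}$. This function is concave and non-decreasing. Let $\chi$ be the affine function that agrees with $\psi$ at $0$ and $1$. Then $\chi$ is non-decreasing, $\chi\ge\psi$ on the non-negative integers, and $\chi\le\psi$ on $[0,1]$. Applying Jensen's inequality to $N'$ in the first step, we get

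$$\mathsf E\min\{G'(t),\tilde m(t)\}\le\mathsf E\,\psi(N'')\le\chi(\mathsf EN'')\le\chi(\mathsf EX)\le\mathsf E\,\psi(X).$$

The last expression equals $\mathsf E\min\{G'(t),m(t)\}$. ■

**Proof of Theorem 1:** Divide all costs by $q$, so that $q=1$. Put $\Lambda=(1+\varepsilon)b\lambda$.

*Reduction.* For $k=1,2,\dots$, replace $Y_x$ by $\min\{k,\lfloor kY_x\rfloor/k\}$, drop the constraint $t\ge l_x$, and add $k(l_x-t)^+$ to the cost. The cost of $D$ does not increase. Suppose that (3) has been proved for each modified instance. The resulting plans lie in the compact set $\{d\ge0\mid T(d)\le\Lambda\}$ and have bounded costs. Any limit point therefore satisfies $d\ge l$. It also satisfies (3), because the rounded durations converge in mean.

We may thus assume that $l=0$ and

$$f_x(t)=\sum_{e\in H_x}u_e\,(v_e-t)^+ ,$$

where the index sets $H_x$ are finite and disjoint. There is one term with $u_e=q_x\mathbf 1\{Y_x=v_e\}$ for each value $v_e$ of $Y_x$, and all other coefficients are constant. By splitting the constant terms we arrange that all $u_e\le1$. Write $x(e)=x$ for $e\in H_x$.

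*Duality.* Let $C^*$ be the least cost of a plan with $T(d)\le\Lambda$. We have

$$C(d)=\max_{0\le w\le\mathsf Eu}\ \sum_ew_e\,(v_e-d_{x(e)}).$$

By the minimax theorem there is a vector $w$ with $0\le w\le\mathsf Eu$ and

$$C^*=\sum_ew_ev_e-\max_{d\ge0,\ T(d)\le\Lambda}\ \sum_ew_e\,d_{x(e)} .$$

Let $B=\{e\mid w_e>0\}$. If $B$ is empty, then $C^*=0$ and we are done. Otherwise order $B$ by putting $e<e'$ if $x(e)<x(e')$.

The order $B$ has type $(a,b)$. Indeed, two parallel chains of $B$ with at least two elements each cannot contain indices of the same activity, because such indices have the same comparabilities. Pairwise parallel chains of $b+1$ elements in $B$ therefore project to such chains in $A$.

For $t\in\mathbb R_+^B$ with $T(t)\le1$, put $d_x=\Lambda\max_{e\in B\cap H_x}t_e$, an empty maximum being $0$. Then $T(d)\le\Lambda$. It follows that

$$\sum_ew_ev_e\ge C^*+\Lambda\,s(w). \tag{15}$$

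*Comparison.* Apply Lemma 3 to $B$ and $w$, with all its random variables independent of $Y$. Define

$$\tilde f_x(t)=\sum_{e\in B\cap H_x}N_e\,(v_e-t)^+,\qquad W(h)=\min_{d\ge0}\Big[K\,T(d)+\sum_{x\in A}h_x(d_x)\Big].$$

Each of the $K$ chains has $d$-weight at most $T(d)$, and $n_e\le N_e$. For every $d\ge0$ this gives

$$K\,T(d)+\sum_x\tilde f_x(d_x)\ge\sum_en_e\,d_{x(e)}+\sum_en_e\,(v_e-d_{x(e)})=\sum_en_ev_e .$$

Hence $\mathsf E\,W(\tilde f)\ge(1-\varepsilon/3)\sum_ew_ev_e$.

Now replace $\tilde f_x$ by $f_x$, one activity at a time. All these functions are independent, so at each step we may condition on the functions of the other activities. Minimizing over their allotments with $d_x=t$ fixed leaves $G(t)+h_x(t)$, where $G$ is convex, non-decreasing and piecewise linear.

Lemma 4 applies with $X=q_x\mathbf 1\{Y_x>t\}$. Here $m_0$ and $N'$ come from the indices with constant coefficients, and $N''$ comes from the remaining indices. The conditions on the means hold because $\mathsf EN_e=w_e\le\mathsf Eu_e$. Thus no replacement decreases the expectation of $W$, and $\mathsf E\,W(f)\ge\mathsf E\,W(\tilde f)$.

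*Conclusion.* In every realization, $D$ is feasible in the minimum defining $W(f)$. Using (15) and $(1-\varepsilon/3)(1+\varepsilon)\ge1+\varepsilon/3$, we obtain

$$K\lambda+C(D)\ge\mathsf E\,W(f)\ge(1-\varepsilon/3)\,C^*+(1+\varepsilon/3)\,b\lambda\,s(w).$$

After inserting (14) the terms containing $s(w)$ cancel. What remains is

$$(1-\varepsilon/3)\,C^*\le C(D)+27\,a\lambda\,\varepsilon^{-3}.$$

Since $1/(1-\varepsilon/3)\le\min\{1+\varepsilon,\,3/2\}$, this proves (3). ■

## 5. Examples and Sharpness

Each example uses a family of pairwise parallel chains in the given order. All other activities have duration $0$, and $\gamma=l=0$ unless stated otherwise.

The *cut-off rule* with integer deadline $\lambda\ge0$ works through each chain in order. It allots to an activity the smaller of its duration and the time left before $\lambda$. This rule needs no foresight, since it only observes when activities end. Its total overrun on a chain of total duration $L$ is $(L-\lambda)^+$.

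Suppose a chain has $k$ activities, each of duration $1$ with probability $p$ and $0$ otherwise. For the cut-off rule and for an arbitrary plan $d$ we then have, respectively,

$$\mathsf E\,(L-\lambda)^+\le\mathsf E\binom L{\lambda+1}\le\frac{(kp)^{\lambda+1}}{(\lambda+1)!},\qquad \sum_{x\text{ in the chain}}\mathsf E\,(Y_x-d_x)^+\ge p\,(k-T(d)). \tag{16}$$

Let $\mathcal O$ be a non-empty class of orders. Call $\alpha$ *sufficient* for $\mathcal O$ if there is a constant $c$ with the following property. For all data as in section 2 on an order in $\mathcal O$, and for every rule with $\mathsf E\,T(D)\le\lambda$, some plan satisfies

$$T(d)\le\alpha\lambda,\qquad C(d)\le c\,(C(D)+q\lambda).$$

Let $\beta(\mathcal O)$ be the least $b$ for which all orders in $\mathcal O$ have type $(a,b)$ with a common $a$. Put $\beta(\mathcal O)=\infty$ if there is no such $b$.

**Theorem 3:**

(a) *Every $\alpha>\beta(\mathcal O)$ is sufficient for $\mathcal O$, and no $\alpha<\beta(\mathcal O)$ is sufficient.*

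(b) *For all $\alpha,c\ge1$ and every $a$ there are an instance of type $(a,1)$ with $q=1$ and a rule with $T(D)\le1$ such that every plan with $T(d)\le\alpha$ has $C(d)\ge c\,C(D)+a/(3c)$.*

(c) *For all $a,b\ge1$ the constant $a+b$ in Theorem 2 is best possible.*

Proof: (a) Sufficiency follows from Theorem 1. No $\alpha<1$ is sufficient, as is seen by giving one activity the crash time $\lambda$.

Let $b$ be an integer with $2\le b\le\beta(\mathcal O)$. For every $n$, some order in $\mathcal O$ contains $n$ parallel chains of $b$ activities. Take $p=n^{-1/2}$ and $q_x=\lambda=1$. By (16), the cut-off rule costs at most $b^2/2$, while a plan with $T(d)\le\alpha$ costs at least $\sqrt n\,(b-\alpha)$. Hence no $\alpha<b$ is sufficient.

(b) Let the order consist of $a$ parallel chains of $k\ge6\alpha$ activities. Take $p=1/(ck)$ and $q_x=\lambda=1$. By (16), the cut-off rule costs at most $a/(2c^2)$, and the plan costs at least $5a/(6c)$.

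(c) Let $n\ge a$, and let the order consist of $a$ long and $n$ short chains, all parallel. A long chain has $n^2$ activities, each of duration $1/n$ with probability $1/n$. A short chain has $b$ activities, each of duration $1$ with probability $1/n$. Otherwise the durations are $0$. This order has type $(a,b)$.

Under independence, the total duration of a long chain has mean $1$ and variance at most $1/n$. Summing the expected excess over $1$ for all chains gives

$$\mathsf E\,T(Y)\le1+a/\sqrt n+b^2/(2n).$$

For $Y'$, choose one short chain uniformly and let exactly its activities, among those of the short chains, have duration $1$. Also choose $a$ disjoint events of probability $1/n$. Let all activities of the $i$-th long chain have positive duration exactly on the $i$-th event. The marginals are unchanged, and

$$\mathsf E\,T(Y')\ge a+(1-a/n)\,b .$$

Now let $n\to\infty$. ■

For a single order it is convenient to put a price on time. Let one unit of completion time cost $1$, and suppose $0<q\le1$. This means that buying off an overrun costs no more than postponing the whole project by the same amount.

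Let $\Gamma$ be the least constant such that, for all data as in section 2 on the given order and every rule $D$, some plan satisfies

$$T(d)+C(d)\le\Gamma\,\big(\mathsf E\,T(D)+C(D)\big).$$

Let $\kappa$ be the largest positive integer $k$ such that the order contains at least $k/q$ pairwise parallel chains of $k$ activities. Put $\kappa=1$ if there is no such $k$.

**Theorem 4:** *Let $0<q\le1$, and let $j$ be the least positive integer with $j!\ge\kappa$. For every order,*

$$\kappa/j\le\Gamma\le84\,\kappa .$$

*If the order has type $(a,1)$ and $aq\le1$, then $\Gamma\le1+42\,(aq)^{1/4}$.*

Proof: For an order of type $(a,b)$, Theorem 1 gives

$$\Gamma\le(1+\varepsilon)b+41\,\varepsilon^{-3}aq .$$

The choice $\varepsilon=(aq)^{1/4}$ proves the last assertion. By the definition of $\kappa$, every order has type $(a,\kappa)$ with $a=\lfloor(\kappa+1)/q\rfloor$. Then $aq\le2\kappa$, and $\varepsilon=1$ gives $\Gamma\le84\kappa$.

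The lower bound is trivial for $\kappa=1$. Otherwise take $n=\lceil\kappa/q\rceil$ parallel chains of $\kappa$ activities, with $p=1/\kappa$ and $q_x=\kappa/n\le q$. By (16), every plan has $T(d)+C(d)\ge\kappa$. For the cut-off rule with deadline $j-1$, the corresponding sum is at most $j-1+\kappa/j!\le j$. ■

Here $j\sim\log\kappa/\log\log\kappa$ as $\kappa\to\infty$.

These examples rely on rare long delays. Many distributions used in practice, among them all with a log-concave density, are *new better than used in expectation*:

$$\mathsf E\,(Y_x-t)^+\le\mathsf E Y_x\cdot\mathsf P(Y_x>t)\qquad\text{for all }t\ge0. \tag{17}$$

For a given order, let $R$ be the least constant such that $\mathsf E\,T(Y')\le R\,\mathsf E\,T(Y)$ whenever $Y$ has independent components satisfying (17) and $Y'$ has the same marginals.

**Theorem 5:** *Let $k$ be the largest integer such that the order contains $2^{k-1}$ pairwise parallel chains of $k$ activities. Then $k/6\le R\le3k$.*

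Proof: The order has type $(a,k)$ with $a=2^k-1$. Let $d$ be the vector of Theorem 2, and put $d'_x=d_x+\mathsf EY_x\ln a$.

The function $g(t)=\mathsf E(Y_x-t)^+$ has right derivative $-\mathsf P(Y_x>t)$. So (17) implies $g(d'_x)\le g(d_x)/a$. Also $T(\mathsf EY)\le\mu$ by Jensen's inequality. From (4) we get

$$T(d')\le(k+\ln a)\,\mu,\qquad \sum_x\mathsf E\,(Y_x-d_x')^+\le\mu .$$

By (5), $R\le k+k\ln2+1\le3k$.

For the lower bound, give the activities of $n=2^{k-1}$ parallel chains of $k$ elements exponential durations with mean $1$. Under independence $\mathsf E\,e^{T(Y)/2}\le n2^k$, so $\mathsf E\,T(Y)\le2\ln(n2^k)\le3k$. For $Y'$, make the durations equal within each chain and independent between chains. Then

$$\mathsf E\,T(Y')=k\Big(1+\frac12+\dots+\frac1n\Big)\ge\frac{k^2}2 .$$

Hence $R\ge k/6$. ■

We do not know whether the power $\varepsilon^{-3}$ in Theorem 1 is necessary, or whether the threshold $\beta(\mathcal O)$, when finite, is itself always sufficient.
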